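# The Weighted Binary Uni-Dimensional Similarities Problem Has a Polynomial Time Approximation Scheme on Graphs with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritchey and Thompson proved that the uni-dimensional similarities problem with absolute value metric (USPAM) is *NP*-hard, even when all distances are 0 or 1. We consider instances whose measured pairs form a graph on $m$ nodes with no $K_h$ minor, for any fixed $h$. For 0–1 distances and arbitrary nonnegative weights, a case which contains weighted minimum uncut, we give a deterministic polynomial time approximation scheme. For general distances whose nonzero values have bounded ratio, we give a polynomial time scheme with additive error $\varepsilon\sum w_{ij}d_{ij}$.

Both results come from a new lemma on balanced cuts. The lemma also shows that these graphs embed, with expected distortion $1+\varepsilon$, into graphs of treewidth $O_h(\varepsilon^{-1}\log m)$. The best earlier bound known to us, even for planar graphs, is $O(\varepsilon^{-1}\log^3 m)$. An approximation scheme for minimum bisection on the same graphs follows.

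**Keywords:** Weighted similarities, Minimum Uncut, Excluded Minors, Treewidth, Approximation Schemes

## 1. Problem Description

Let $G=(N,E)$ be a graph whose $m$ nodes are attributes. Each edge $e=uv$ carries a rational measured distance $d_e\ge 0$ and a rational weight $w_e>0$. Pairs of weight zero are left out of $E$. The USPAM problem of Ritchey and Thompson, 1990, asks for real locations $z_v$ minimizing

$$W(z)=\sum_{e=uv\in E} w_e\,\bigl|\,d_e-|z_u-z_v|\,\bigr| . \tag{1}$$

Write $W^*$ for the minimum and $S=\sum_e w_ed_e=W(0)$. We assume $S>0$, and let $D$ be the ratio of the largest distance to the smallest nonzero one. An instance is *binary* if every $d_e$ is 0 or 1. Its weights remain arbitrary.

Ritchey and Thompson noted that their hard case, maximum cut, is easy on planar graphs and on graphs with no $K_5$ minor. They expected good solutions of large general instances to be expensive. We show that near-optimal solutions can be found efficiently whichever minor is excluded, provided that $D$ is bounded. The precise statements are in Section 7.

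Throughout, $h\ge3$ is fixed, $G$ has no $K_h$ minor, and $0<\varepsilon\le 1/2$. Components can be treated separately, so $G$ is connected and $m\ge2$. The constants in $O_h(\cdot)$ and the degrees of polynomial running times may depend on $h$.

## 2. A Preliminary Result

Ritchey and Thompson fold the line onto two points when the data are binary. A random fold does nearly as well for other integral data.

**LEMMA 1.** Let the $d_e$ be integers in $[0,L]$, and let $R\ge1$ be an integer. There is $z^\circ\in\{0,\dots,R\}^N$ with

$$W(z^\circ)\le W^*+2LS/R,\qquad \sum_{e=uv}w_e|z^\circ_u-z^\circ_v|\le 2S. \tag{2}$$

If $L=R=1$, we may also require $W(z^\circ)=W^*$.

**PROOF.** For a fixed ordering of the locations, (1) is a totally unimodular linear program. Hence there is an integral optimum $z$ (Ritchey and Thompson, 1990, Lemma 1). Put $a_e=|z_u-z_v|$. Then $\sum w_ea_e\le W^*+S\le 2S$.

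Choose $s$ uniformly from $\{0,\dots,2R-1\}$. Let $z^\circ_v$ be the distance from $z_v+s$ to the nearest multiple of $2R$. No model distance increases, which gives the second inequality.

The model distance of $e$ changes only if a multiple of $R$ lies strictly between $z_u+s$ and $z_v+s$. This has probability at most $a_e/R$, and the deviation on $e$ then grows by at most $d_e\le L$. So some $s$ satisfies the first inequality.

If $L=R=1$, the fold replaces $a_e$ by its parity, and no deviation grows. ∎

## 3. Binary Data

By Lemma 1, a binary instance asks for a two-coloring of $N$ that violates the least weight of "equal" and "different" constraints. When all $d_e=1$ this is the minimum uncut problem. The value $W^*$ may be far smaller than $S$. The standard operation of switching overcomes this difficulty.

**LEMMA 2.** Suppose a procedure finds, for every binary instance on $(G,w)$, a vector $z\in\{0,1\}^N$ with $W(z)\le W^*+\varepsilon S$. Then polynomially many calls to it give $W(z)\le(1+3\varepsilon)W^*$.

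**PROOF.** Scale the weights to integers. Given $z\in\{0,1\}^N$, replace each $d_{uv}$ by $d_{uv}\oplus z_u\oplus z_v$, where $\oplus$ is addition modulo 2. In the new instance a 0–1 vector $z'$ has value $W(z\oplus z')$. Its optimum is therefore $W^*$, and its value of $S$ is $W(z)$. One call thus produces a solution of value at most $W^*+\varepsilon W(z)$.

Start from $z=0$ and repeat $r$ times, where $\varepsilon^rS<\varepsilon$, stopping early if the value is zero. The final value is an integer smaller than $(1+2\varepsilon)W^*+\varepsilon$. It is zero if $W^*=0$, and at most $(1+3\varepsilon)W^*$ otherwise. ∎

## 4. Graphical Interpretation

We will simplify $G$ by sending its edges on short detours. A *rerouting* of $G$ consists of the following.

(a) A set $\hat N\supseteq N$ of *stations*, each placed at a node of $G$. Every $v\in N$ is placed at itself.

(b) For every edge $e=uv$, a walk $\omega_e$ in $G$ from $u$ to $v$, in which one traversal of $e$ is *marked*.

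(c) A division of each $\omega_e$ into consecutive subwalks, called *links*. Each division point is given a station placed at that point, and the ends of $\omega_e$ are given the stations $u$ and $v$. A link may traverse no edges.

The links are the edges of a graph $\hat G$ on $\hat N$. Each rerouting we construct comes with a tree decomposition of $\hat G$, whose width is called the *width* of the rerouting. For $f\in E$ put

$$\operatorname{load}(f)=\sum_e w_e\cdot(\text{number of unmarked traversals of } f \text{ by }\omega_e).$$

The *main* link $\alpha_e$ of $e$ is the one containing the marked traversal. For $z\in\mathbb R^{\hat N}$ and a link $\alpha$, let $|\alpha|_z$ be the absolute difference of $z$ at its two stations. Define

$$\hat W(z)=\sum_e w_e\Bigl(\bigl|d_e-|\alpha_e|_z\bigr|+\sum_{\alpha\text{ in }\omega_e,\ \alpha\ne\alpha_e}|\alpha|_z\Bigr).$$

**LEMMA 3.** (a) Every $z\in\mathbb R^{\hat N}$ satisfies $W(z|_N)\le\hat W(z)$.

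(b) Extend $z\in\mathbb R^N$ by giving each station the value of the node where it is placed. Then

$$\hat W(z)\le W(z)+\sum_{f=uv}\operatorname{load}(f)\,|z_u-z_v|.$$

**PROOF.** For $e=uv$, the numbers $|z_u-z_v|$ and $|\alpha_e|_z$ differ by at most the sum of $|\alpha|_z$ over the other links of $\omega_e$. This gives (a).

For (b), measure each edge of $G$ by the absolute difference of $z$ at its ends. Then $|\alpha_e|_z$ differs from $|z_u-z_v|$ by at most the unmarked length of $\alpha_e$. For every other link, $|\alpha|_z$ is at most its length, all of which is unmarked. Sum these bounds. ∎

## 5. The Low Treewidth Embedding Problem

Minimum uncut can be solved exactly on planar graphs (Hadlock, 1975), on graphs with no $K_5$ minor (Barahona, 1983), and when the excluded minor can be drawn with one crossing (Kamiński, 2010). It is *NP*-hard on graphs with no $K_6$ minor (Barahona, 1983). On general graphs it has an $O(\sqrt{\log m})$ approximation (Agarwal, et al., 2005). For an arbitrary excluded minor, the best polynomial time guarantee known to us is a constant depending on $h$, obtained from the decomposition of Klein, et al., 1993. For least squares scaling, Anderson, et al., 2025, give additive schemes when the weights are complete, or dense and regular.

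Finding a rerouting of small width is closely related to embedding a graph metric at random into graphs of small treewidth. Cohen-Addad, et al., 2023, obtained expected distortion $1+\varepsilon$ and polylogarithmic treewidth for graphs with an excluded minor and polynomially bounded ratios of lengths. For planar graphs their bound is $O(\varepsilon^{-1}\log^{13}m)$. Chang, et al., 2025, reduced it to $O(\varepsilon^{-1}\log^3m)$, against the lower bound $\Omega(\log m)$ of Carroll and Goel, 2004. Dynamic programming is exponential in the width, so a polynomial algorithm by this route needs width $O(\log m)$.

Several ingredients below are borrowed. Recursive cuts with portals come from Arora, 1998, and the two embedding papers above. The choice of centers follows Mettu and Plaxton, 2003, and their ordering follows Gonzalez, 1985. Cutting at shifted distance levels follows Klein, et al., 1993. The exchange of lengths and loads in Lemma 8 is due to Räcke, 2008, and Andersen and Feige, 2009. The new step is Lemma 6, in which $O_h(t)$ portals give relative error $O_h(1/t)$.

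We use one structural result.

**Path separator theorem** (Abraham and Gavoille, 2006). There is $k=k(h)$ with the following property. Given nonnegative edge lengths on $G$ and a probability measure $\mu$ on $N$, there are at most $k$ paths $Q_1,Q_2,\dots$ such that

(i) $Q_i$ is a shortest path in a graph $G_i$ obtained from $G$ by deleting the nodes of some of the earlier paths;

(ii) every component of $G-\bigcup_iQ_i$ has measure at most $1/2$.

The paths can be found in polynomial time when $\mu$ is proportional to polynomially bounded integers.

**Remark 1.** The theorem is usually stated for the uniform measure. The form above follows by attaching to each node $v$ a large number of leaves, proportional to $\mu(v)$. Zero lengths are handled by adding a sufficiently small constant to all lengths.

## 6. Balanced Cuts with Few Portals

In this section we are given lengths $x_e>0$, weights $w_e\ge0$, a measure $\mu$ as above, and an integer $t\ge60$. Put $\mathrm{Vol}=\sum_e w_ex_e$, and suppose for now that $\mathrm{Vol}>0$. We will apply the path separator theorem to new lengths $\ell$, which are adapted to the weights.

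Regard each edge as a segment of length $x_e$. Let $X$ be the resulting space, with shortest path distance $\operatorname{dist}$ and open balls $B(y,r)$. Define a probability measure on the nodes by

$$\nu(v)=\frac{\mu(v)}2+\frac1{4\,\mathrm{Vol}}\sum_{e\ni v}w_ex_e. \tag{3}$$

**Centers.** For a node $v$, let $\delta(v)$ be the least radius of a closed ball about $v$ with $\nu$-measure at least $1/t^2$. Scan the nodes in order of increasing $\delta$. Make a node a *center* if its ball shares no node with the ball of an earlier center. There are at most $t^2$ centers.

For $y\in X$, let $q(y)$ be the nearest center, with ties broken by a fixed order. Put $\varphi(y)=\operatorname{dist}(y,q(y))$. The function $\varphi$ is 1-Lipschitz, and $\varphi(v)\le2\delta(v)$ at every node. Also, $q$ is constant along a shortest path from $y$ to $q(y)$.

**Sites.** List the centers so that each is as far as possible from the set of those before it. For $j\in\mathbb Z$, let $C_j$ consist of the first center and all centers at distance at least $2^j$ from their predecessors. Then $C_{j+1}\subseteq C_j$, distinct points of $C_j$ are at least $2^j$ apart, and every center is at distance less than $2^j$ from $C_j$.

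A *site* is a pair $(p,j)$ with $p\in C_j$. A point $y$ other than a center has *scale* $j$ if $2^j\le\varphi(y)<2^{j+1}$. It *belongs* to the site $(p,j)$, where $p$ is the point of $C_j$ nearest to $q(y)$, with ties again broken by the fixed order. Thus

$$2^j\le \operatorname{dist}(y,p)<3\cdot2^j. \tag{4}$$

**The new lengths.** Call $(p,j)$ *crowded* if the distance from $p$ to some center lies in $[2^{j-5},2^{j+6}]$. Let $A(p,j)$ be the set of nodes whose distance from $p$ lies in $[2^{j-1},2^{j+2}]$. Put

$$\lambda(p,j)=\begin{cases}1&\text{if }(p,j)\text{ is crowded},\\ \min\{1,\ t^2\nu(A(p,j))\}&\text{otherwise.}\end{cases}$$

Write $\lambda(y)$ for the value at the site of $y$. The *$\ell$-length* of a path in $X$ is the integral along it of $\lambda(y)/2^{j}$, where $j$ is the scale of $y$.

**LEMMA 4.** (a) The sum of $\lambda$ over all sites is at most $30t^2$.

(b) If $y$ is not a center, then $t^2\nu\bigl(B(y,\varphi(y)/5)\bigr)\le\lambda(y)$.

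**PROOF.** (a) Let $(p,j)$ be crowded. The center witnessing this is at distance less than $2^{j-5}$ from some $p'\in C_{j-5}$. Then $p'\ne p$ and $\operatorname{dist}(p,p')<2^{j+7}$. If $p\in C_{j+8}$, it follows that $p'\notin C_{j+8}$, and different such $p$ give different $p'$. So there are at most $2|C_{j-5}\setminus C_{j+8}|$ crowded sites of scale $j$. Summing over $j$ gives at most $26t^2$ crowded sites.

Now let $(p,j)$ be uncrowded and $v\in A(p,j)$. The center $q(v)$ is within $2^{j+3}$ of $p$, and hence within $2^{j-5}$ of $p$. Given $v$ and $j$, this determines $p$. It also gives $2^{j-1}-2^{j-5}\le\varphi(v)\le2^{j+2}$, which allows at most four values of $j$. The uncrowded sites therefore contribute at most $4t^2$.

(b) Suppose the ball contains a node $v$. Then $\varphi(v)>4\varphi(y)/5$, so the ball lies in $B(v,\varphi(v)/2)\subseteq B(v,\delta(v))$. Its measure is therefore less than $1/t^2$. By (4), its nodes also lie in $A(p,j)$, where $(p,j)$ is the site of $y$. ∎

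**LEMMA 5.** (a) If $a,b\in X$ are joined by a path of $\ell$-length at most $1/4$, then $\operatorname{dist}(a,b)\le8\max\{\varphi(a),\varphi(b)\}$.

(b) If $Q$ is a path of $G$ and $U=\{v\in N:\operatorname{dist}(v,Q)<\varphi(v)/12\}$, then $t^2\nu(U)\le1+14\,\ell(Q)$.

**PROOF.** (a) Suppose $\Delta=\operatorname{dist}(a,b)>8\max\{\varphi(a),\varphi(b)\}$. Follow the path from $a$ to the first point $a'$ at distance $\Delta/2$ from $a$. Let $y$ maximize $\varphi$ on this initial part, and put $s=\varphi(y)$. Then $0<s\le5\Delta/8$. We claim that some center $q'$ satisfies

$$s/4\le\operatorname{dist}(q(y),q')\le6s. \tag{5}$$

Along the initial part, $q$ changes in jumps of length at most $2s$. If it ever takes a value at distance at least $s/4$ from $q(y)$, then (5) follows. Otherwise

$$\Delta/2\le\varphi(a)+\operatorname{dist}(q(a),q(a'))+\varphi(a')\le\Delta/8+s/2+s,$$

so $s\ge\Delta/4$. Since $\operatorname{dist}(q(a),q(b))$ lies in $[3\Delta/4,5\Delta/4]$ and $\operatorname{dist}(q(a),q(y))<s/4$, the center $q'=q(b)$ satisfies (5).

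Let $y'$ be within $s/2$ of $y$, with site $(p,j)$. Then $s/4<2^j\le3s/2$. Both $q(y)$ and $q'$ are within $7.5s+3\cdot2^j<2^{j+6}$ of $p$. By (5), one of them is at least $s/8\ge2^{j-5}$ from $p$. Hence the site is crowded.

One of $a,b$ is at least $s/2$ from $y$, so the path has length at least $s/2$ among such points $y'$. Its $\ell$-length is then at least $(s/2)/(3s/2)=1/3$, a contradiction.

(b) Let $v\in U$. Every $y\in B(v,\varphi(v)/6)$ satisfies $v\in B(y,\varphi(y)/5)$ and $\varphi(y)<7\varphi(v)/6$. By Lemma 4(b), the nodes $v$ for which $B(v,\varphi(v)/6)$ contains the first node of $Q$ have total measure at most $1/t^2$.

For any other $v\in U$, the path $Q$ has length at least $\varphi(v)/12$ inside $B(v,\varphi(v)/6)$. The integral of $1/\varphi$ over that part is at least $1/14$. Consequently

$$t^2\nu(U)\le1+14\int_Q\frac{t^2\nu(B(y,\varphi(y)/5))}{\varphi(y)}\,dy\le1+14\,\ell(Q).\qquad ∎$$

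For an edge $e$ and $P\subseteq N$, let $\operatorname{dist}(e,P)$ be the distance from $P$ to the nearer end of $e$. It is at most $\operatorname{dist}(y,P)$ for every point $y$ of $e$.

**LEMMA 6.** There is a constant $c_h$ such that, in time polynomial in $t$ and the input length, one can find $F\subseteq E$ and a nonempty set $P\subseteq N$ of *portals* with these properties:

(a) every component of $(N,E\setminus F)$ is a single node or has $\mu$-measure at most $1/2$;

(b) $|P|\le c_ht$;

(c) $\sum_{e\in F}w_e\operatorname{dist}(e,P)\le c_h\mathrm{Vol}/t$.

**PROOF.** If $\mathrm{Vol}=0$, take $F=E$ and any one portal. Otherwise apply the path separator theorem to the $\ell$-lengths of the edges and the measure $\mu$.

We remove finitely many *cut points* from $X$, in one round for each $Q_i$. A component of what remains is *heavy* if its $\mu$-measure exceeds $1/2$. We stop as soon as there is no heavy component. After round $i$, the heavy component will contain no node of $Q_1,\dots,Q_i$. By (ii), none survives the last round.

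A cut point of scale $j$ inside an edge $e$ is given the *charge* $w_e2^j$. The only nodes that become cut points will be centers, and they have no charge.

Let $H$ be the heavy component at the start of round $i$. If it contains no node of $Q_i$, skip the round. Otherwise its nodes lie in the component of $G_i$ containing $Q_i$, and we perform two steps.

*Step 1: cutting along levels.* For a node of $H$, let $\psi$ be its $\ell$-distance in $G_i$ from the first node of $Q_i$. Extend $\psi$ linearly in $\ell$-length over each whole edge in $H$, and as a constant over each partial edge in $H$. Along any path in $H$, the change in $\psi$ is at most the $\ell$-length.

Choose $\theta$ uniformly from $[0,t)$, and cut $H$ wherever $\psi\equiv\theta\pmod t$. Except for finitely many $\theta$, this gives finitely many points, none of them a node. Since $|\psi'|\le2^{-j}$ at scale $j$, the expected charge is at most $\mathrm{Vol}/t$.

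For a site $\sigma=(p,j)$, let $\Lambda(\sigma)$ be the component containing $p$ of the set

$$\{y\in X:\ \varphi(y)<2^j,\ \operatorname{dist}(y,p)<3\cdot2^j\}.$$

We *select* $\sigma$, and make $p$ a portal, if three conditions hold:

- a new cut point belongs to $\sigma$;
- no older cut point belongs to $\sigma$;
- $\Lambda(\sigma)$ contains no cut point, old or new.

Suppose $\sigma$ is selected because of the new cut point $y$. Follow a shortest path from $y$ to $q(y)$, and then one from $q(y)$ to $p$. As long as $\varphi\ge2^j$, its points belong to $\sigma$, and this part has $\ell$-length at most $\lambda(\sigma)$. The rest lies in $\Lambda(\sigma)$. No older cut point is met, so this route and all of $\Lambda(\sigma)$ lie in $H$.

Thus $J=\psi(\Lambda(\sigma))$ is an interval which does not depend on $\theta$. It contains no number congruent to $\theta$, while $\psi(y)$ is within $\lambda(\sigma)$ of it. This confines $\theta$, modulo $t$, to two intervals of length $\lambda(\sigma)$ at the ends of $J$. So $\sigma$ is selected with probability at most $2\lambda(\sigma)/t$.

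By Lemma 4(a), the expected number of selected sites is at most $60t$. Fix a nonexceptional $\theta$ with charge at most $2\,\mathrm{Vol}/t$ and at most $120t$ selected sites.

*Step 2: cutting around a short path.* On the component which is now heavy, $\psi$ varies by at most $t$. The nodes of $Q_i$ in it therefore lie on a subpath $Q$ with $\ell(Q)\le t$. If there are no such nodes, the round ends.

Choose $\rho$ uniformly from $(0,1/12)$, and cut $X$ at all points with

$$\operatorname{dist}(y,Q)=\rho\,\varphi(y).$$

There are finitely many, because off $Q$ the left side has slope $\pm1$ and the right side has slope $\pm\rho$. Except for finitely many $\rho$, the only nodes among them are the centers on $Q$.

The set $U$ of Lemma 5(b) has $\nu(U)\le15/t$, and hence $\mu(U)\le1/2$. A heavy component must therefore lie in the region $\operatorname{dist}(y,Q)>\rho\varphi(y)$. So it contains no node of $Q_i$, as required.

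To bound the charge, put $g=\operatorname{dist}(\cdot,Q)/\varphi$. Where $g<1/12$ we have $|g'|\le13/(12\varphi)$. The expected charge on an edge $e$ is therefore at most

$$12\,w_e\int_{e\cap\{g<1/12\}}\varphi\,|g'|\ \le\ 13\,w_ex_e.$$

If a new cut point $y$ lies inside $e$, a shortest path from $y$ to $Q$ passes through an end $v$ of $e$. Then

$$\operatorname{dist}(v,Q)<\varphi(y)/12-\operatorname{dist}(y,v)\le\varphi(v)/12,$$

so $v\in U$. By (3), the expected total charge is at most $13\cdot4\,\mathrm{Vol}\cdot\nu(U)\le780\,\mathrm{Vol}/t$. Fix a nonexceptional $\rho$ meeting this bound.

Divide $Q$ into at most $5t$ arcs of $\ell$-length at most $1/4$. On each arc take a point minimizing $\varphi$, and make its nearest center a portal. By Lemma 5(a), every point $a$ of $Q$ is within $9\varphi(a)$ of a portal. Hence every cut point $y$ of this step satisfies

$$\operatorname{dist}(y,P)\le\tfrac1{12}\varphi(y)+9\cdot\tfrac{13}{12}\varphi(y)\le10\,\varphi(y). \tag{6}$$

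In particular, every center which is a cut point is a portal.

*Distance to the portals.* After all rounds, we claim that $\operatorname{dist}(p,P)\le23\cdot2^j$ whenever a cut point belongs to $\sigma=(p,j)$. By (4), this puts every cut point of scale $j$ within $26\cdot2^j$ of $P$.

Use induction on $j$, which is possible because there are finitely many cut points. Consider the first step that creates a cut point belonging to $\sigma$. If it is a Step 2, the claim follows from (4) and (6). If it is a Step 1 and $\sigma$ is selected, then $p\in P$. In the remaining case, $\Lambda(\sigma)$ contains a cut point. That point is either a center, and so a portal, or has scale less than $j$. Therefore

$$\operatorname{dist}(p,P)\le3\cdot2^j+26\cdot2^{j-1}<23\cdot2^j.$$

Let $F$ consist of the edges containing a cut point, possibly as an end. Property (a) holds because no heavy component remains. In particular $F$ is nonempty, and so is $P$. We have $|P|\le125kt$. The sum in (c) is at most 26 times the total charge, which is at most $782k\,\mathrm{Vol}/t$.

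*Running time.* On each edge, $\varphi$ is the minimum of two linear functions. Only $O(t^2+m)$ sites have $\lambda>0$. The charges and the number of selected sites are step functions of $\theta$ or $\rho$, with polynomially many rational breakpoints. Suitable values are found by trying one in each interval. There are at most $k$ rounds, so all numbers have polynomial length. ∎

## 7. Conversion of the USPAM Problem into a Problem of Logarithmic Treewidth

**LEMMA 7.** Given $x_e>0$, $w_e\ge0$ and $0<\eta<1$, one can find a rerouting of width $O_h(\eta^{-1}\log m)$ with

$$\sum_f\operatorname{load}(f)\,x_f\le\eta\sum_ew_ex_e. \tag{7}$$

The time is polynomial in $1/\eta$ and the input length.

**PROOF.** Put $t=\max\{60,\lceil8c_h\eta^{-1}\log_2m\rceil\}$. Initially each $\omega_e$ is the single marked link $e$. Every link of $\omega_e$ has weight $w_e$.

A recursive call receives a set $I\subseteq N$ of inner stations, a disjoint set $T$ of boundary stations, and some links with both ends in $I\cup T$. The first call, at depth zero, has $I=N$, $T=\emptyset$ and all the links. If $|I|\le1$, the call is a leaf with bag $I\cup T$.

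Otherwise apply Lemma 6 to the whole graph $G$ with lengths $x$. As the weight of an edge, use the total weight of its traversals by the links of this call. At even depth let $\mu$ be uniform on $I$. At odd depth let $\mu(v)$ be the fraction of $T$ placed at $v$. Create a new station at each portal, and let $\hat P$ be the set of these stations. The bag of the call is $T\cup\hat P$.

For each link of the call that traverses $F$, choose one such traversal. At its end nearer to $P$, insert an unmarked shortest round trip to the nearest portal. Divide the link at the new station of that portal. By Lemma 6(c), the total weighted length of the links of the call grows by a factor of at most $1+2c_h/t$.

Now make one child call for each component $C$ of $(N,E\setminus F)$. Its inner set is $I\cap C$. Its boundary consists of $\hat P$ and the stations of $T$ placed in $C$. An undivided link lies in one component and goes to that child. Each half of a divided link has exactly one end in $I\cup T$, and goes to the child containing that end. Its walk may leave $C$. This is harmless, since every call uses all of $G$.

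The bags form a tree decomposition of $\hat G$. Indeed, different children share only $\hat P$, the bag of every call contains its boundary, and every final link has both ends in a leaf bag.

A child which is not a leaf comes from a component with at least two nodes, and so with $\mu(C)\le1/2$. Hence $|I|$ is halved every two levels, and at most $2\log_2m$ levels divide links. By induction, calls which are not leaves have $|T|\le3c_ht$ at even depth and $|T|\le4c_ht$ at odd depth. Every bag therefore has at most $5c_ht+1$ stations.

Each link belongs to at most one call at any depth. So the total weighted length grows by a factor of at most $(1+2c_h/t)^{2\log_2m}\le1+\eta$, which is (7). Finally, each depth has at most $m$ calls that are not leaves, and each edge ends with at most $m^2$ links. The construction is therefore polynomial. ∎

We would like to use Lemma 7 with $x_{uv}=|z^\circ_u-z^\circ_v|$, but $z^\circ$ is unknown. The next lemma serves all lengths at once.

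**LEMMA 8.** Given $w_e>0$, one can find a list of reroutings of width $O_h(\varepsilon^{-1}\log m)$ in which the average load of every edge $f$ is at most $\varepsilon w_f$. The time is polynomial in $1/\varepsilon$ and the input length.

**PROOF.** Put $M=|E|$ and $\eta=\varepsilon/6$. Start with $a_f=1$ for every edge, and repeat the following $M^2$ times. Let $\pi_f=a_f/\sum_ea_e$, and apply Lemma 7 with $x_f=(\pi_f+1/M)/w_f$. The ratios $r_f=\operatorname{load}(f)/w_f$ satisfy

$$\sum_f(\pi_f+1/M)\,r_f\le2\eta. \tag{8}$$

In particular $r_f\le2\eta M$. Multiply each $a_f$ by $1+r_f/(2\eta M)$.

By (8), each repetition multiplies $\sum_fa_f$ by at most $1+1/M$. Since $1+s\ge2^s$ on $[0,1]$, the sum of $r_f$ over all repetitions is at most

$$2\eta M\log_2\bigl(M(1+1/M)^{M^2}\bigr)\le6\eta M^2.$$

Its average is therefore at most $\varepsilon$. ∎

**THEOREM 1.** Fix $h$, and consider USPAM instances with arbitrary positive rational weights on graphs with no $K_h$ minor. There are deterministic algorithms which find

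(a) for binary distances, locations with $W(z)\le(1+\varepsilon)W^*$, in time $m^{O_h(1/\varepsilon)}$;

(b) for general distances, locations with $W(z)\le W^*+\varepsilon\sum_ew_ed_e$, in time $m^{O_h(\varepsilon^{-1}\log(D/\varepsilon))}$.

Both times are to be multiplied by a polynomial in the input length.

**PROOF.** Suppose first that the distances are integers in $[0,L]$, and let $R$ and $z^\circ$ be as in Lemma 1. For each rerouting of Lemma 8, minimize $\hat W$ over $\{0,\dots,R\}^{\hat N}$. Each term of $\hat W$ involves two adjacent stations. Dynamic programming on the tree decomposition therefore does this with $(R+1)^{O_h(\varepsilon^{-1}\log m)}$ states per bag. Let $z$ be the restriction to $N$ of the best vector found.

Apply Lemma 3(b) to $z^\circ$ and average over the list. By (2), some rerouting has $\hat W(z^\circ)\le W(z^\circ)+2\varepsilon S$. Lemma 3(a) now gives

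$$W(z)\le W(z^\circ)+2\varepsilon S. \tag{9}$$

For (a), take $L=R=1$, so that $W(z^\circ)=W^*$. Apply Lemma 2 to (9), with $\varepsilon$ reduced by a constant factor.

For (b), round every distance down to a multiple of $\varepsilon d_{\min}$, where $d_{\min}$ is the least nonzero distance. This changes the value of any solution by at most $\varepsilon S$, and it does not increase $S$. In the new unit the distances are integers, at most $L=\lfloor D/\varepsilon\rfloor$. Take $R=\lceil L/\varepsilon\rceil$. Then (2) and (9) give a solution whose value in the original instance is at most $W^*+6\varepsilon S$. Replace $\varepsilon$ by $\varepsilon/6$. ∎

**THEOREM 2.** Let $G$ have $m$ nodes, no $K_h$ minor, and arbitrary positive rational edge lengths $x$. In time polynomial in $1/\varepsilon$ and the input length, one can construct a distribution on graphs $\hat G$ with nonnegative edge lengths and node sets containing $N$. Each has treewidth $O_h(\varepsilon^{-1}\log m)$, and for all $u,v\in N$,

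$$\operatorname{dist}_{\hat G}(u,v)\ge\operatorname{dist}_G(u,v)\ \text{ always},\qquad \mathbb E\,\operatorname{dist}_{\hat G}(u,v)\le(1+\varepsilon)\operatorname{dist}_G(u,v).$$

**PROOF.** Repeat the proof of Lemma 8 with the lengths fixed and the weights chosen as $w_e=(\pi_e+1/M)/x_e$. Let $r_e$ be the unmarked length of $\omega_e$ divided by $x_e$. Then (7) again gives (8). So the average length of $\omega_e$ over the list is at most $(1+\varepsilon)x_e$.

Choose a rerouting uniformly from the list, and give each link the length of its walk. A path in $\hat G$ yields a walk of the same length in $G$, which proves the first inequality. The second follows by summing over the edges of a shortest path of $G$. ∎

**COROLLARY.** For fixed $h$, minimum weight bisection has a deterministic polynomial time approximation scheme on graphs with no $K_h$ minor.

**PROOF.** Take all $d_e=0$, so that $W$ is the cut weight on 0–1 vectors. For each rerouting of Lemma 8, minimize $\hat W$ over the 0–1 vectors having exactly $\lfloor m/2\rfloor$ ones on $N$. The dynamic program needs one extra counter. By Lemmas 3 and 8, the best result has weight at most $1+\varepsilon$ times the optimum. If the graph is disconnected, do this for every cardinality in each component and combine the tables. ∎

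**Remark 2.** Unless $P=NP$, Theorem 1(a) covers every minor-closed class on which such a scheme exists. The only other minor-closed class is that of all graphs. There a scheme for minimum uncut would give one for maximum cut, since an optimal cut contains at least half the weight. This is excluded by Håstad, 2001.

**Remark 3.** Unless $P=NP$, the additive error in Theorem 1(b) cannot be replaced by a relative one, even on a cycle with $D\le2$. Give a cycle the distances $A+a_1,\dots,A+a_{2n}$, where the $a_i$ are positive integers with sum $A$. Then $W^*=0$ exactly when the $a_i$ split into two sets of equal size and equal sum. That question is *NP*-complete (Garey and Johnson, 1979). This is essentially the reduction of Saxe, 1979.

## 8. Conclusions

Excluding any fixed minor from the graph of measured pairs makes the weighted binary USPAM problem approximable to any fixed relative accuracy in polynomial time. For general data on such graphs, additive error $\varepsilon S$ is attainable for fixed $\varepsilon$ in polynomial time when $D$ is bounded, and in quasi-polynomial time when $D$ is polynomial in $m$. The treewidth bound behind these results matches the planar lower bound in its dependence on $m$.

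We do not know whether the dependence on $D$ can be removed from Theorem 1(b), or whether the exponent of $m$ in Theorem 1(a) can be made independent of $\varepsilon$.
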